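\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\def\bA{\boldsymbol{A}} \def\bU{\boldsymbol{U}}
\def\bu{\boldsymbol{u}} \def\bw{\boldsymbol{w}} \def\bx{\boldsymbol{x}}
\def\cT{\mathcal{T}} \def\cW{\mathcal{W}}
\def\Nin{N_{\mathrm{in}}} \def\Nout{N_{\mathrm{out}}}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\RSR}{RSR}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{RANSAC Has the Optimal Exponent for Robust Subspace Recovery\\ at Every Polynomial Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

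\maketitle

\begin{abstract}
We determine the cost of recovering a $d$-dimensional subspace from polynomially many points when the inliers are in general position and the outliers are adversarial. If there are $d^{\alpha}$ inliers per outlier, where $0<\alpha<1$, then RANSAC succeeds after $\exp(O(d^{1-\alpha}))$ trials. We prove that the exponent $1-\alpha$ is optimal for every $\alpha$. No polynomial-time trial succeeds with probability $\exp(-d^{1-\alpha-\delta})$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and no algorithm of any kind runs in time $\exp(d^{1-\alpha-\delta})$ under the randomized Satisfiability Hypothesis. Both bounds hold even if the outliers are also in general position. They follow from a reduction that turns a formula with $n$ clauses into a linear code of essentially any prescribed length $M\geq n$. Satisfying assignments give codewords of weight at most $nM^{o(1)}$, and all codewords outside their span have weight $M^{1-o(1)}$. The reduction also gives the optimal tradeoff between time and approximation ratio for the sparsest vector problem.
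\end{abstract}

\section{Introduction}

This paper concerns the computational limits of robust subspace recovery (RSR). The input is a set of $N$ points in $\reals^D$. Of these, $\Nin$ inliers lie on an unknown $d$-dimensional subspace $L_*$, and $\Nout$ outliers are placed off $L_*$ by an adversary. The task is to find $L_*$. The ratio $\Nin/\Nout$ is called the signal-to-noise ratio (SNR). We ask how much computation is needed at a given SNR.

Maunu and Lerman~\cite{ML} studied this problem for inliers in general position, meaning that any $d$ of them span $L_*$. They showed that $L_*$ is identifiable once $\SNR>(N+d-1)/(N-d+1)$, a bound that tends to $1$. They also analyzed RANSAC, which repeatedly fits a subspace to a random sample, and found that it needs about $e^{d/\SNR}$ trials. Thus a wide range of SNRs, from $1$ to nearly $d$, is solvable in principle but expensive for RANSAC. They left open how their guarantee fits with the known hardness results.

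We show that their guarantee cannot be substantially improved anywhere in this range. At $\SNR=d^\alpha$, under the assumptions stated below, the complexity of the problem is
\[
\exp\big(d^{\,1-\alpha+o(1)}\big).
\]
For example, if one point in $\sqrt d$ is an outlier, then time $\exp(d^{0.49})$ does not suffice.

Section~\ref{subsec:background} specifies the problem and the assumptions, Section~\ref{subsec:contributions} lists the contributions, and Section~\ref{subsec:notation} fixes notation.

\subsection{Necessary Background}
\label{subsec:background}

A lower bound is stronger when its instances are more regular. Ours satisfy the following condition, which comes from Hardt and Moitra~\cite{HM}.

\begin{definition}[Complete general position]
A dataset is in complete general position if a set of at most $D$ of its points is linearly dependent only when it contains more than $d$ inliers.
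\end{definition}

The inliers of such a dataset are in general position, and no $d$-subspace other than $L_*$ contains more than $d$ points. Hence the dataset satisfies both Definition~1 and Definition~2 of~\cite{ML}.

Fix an integer $\eta\geq2$ for the whole paper. For rational $\alpha>0$ and $\beta\geq0$, let $\RSR(\alpha,\beta)$ be the following problem. The input is $d$ and a set of $N=d^\eta$ points in $\ints^D$, where $D=d+\lfloor d^\beta\rfloor$ and each coordinate has at most $d^2$ bits. The points are promised to be in complete general position with $\SNR\geq d^\alpha$. The output is a basis of $L_*$. The main case is $\beta=0$, that is, $D=d+1$. Appending zero coordinates turns these instances into instances with adversarial outliers in any larger dimension. For $\eta\geq3$ they also meet the requirement $d^2=o(\Nin)$ of~\cite{ML}.

Our bound on success probability assumes only that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Our bound on running time uses the following.

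\begin{assumption}\label{ass:sh}
For no $\delta>0$ can a bounded-error randomized algorithm decide the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{O(n^{1-\delta})}$.
\end{assumption}

This is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}, whose deterministic form is equivalent to the Weak Exponential Time Hypothesis~\cite{Brunner}. It is consistent with the recent $2^{o(n)}$-time algorithms for 3SAT; see~\cite{Aggarwal,Brunner}.

\subsection{Contributions of This Work}
\label{subsec:contributions}

\begin{enumerate}
\item We prove that RANSAC has the optimal exponent at every SNR $d^\alpha$ with $0<\alpha<1$, both in running time and in success probability per trial (Theorem~\ref{thm:main}).
\item We give a reduction from 3SAT to the sparsest vector problem that loses only a subpolynomial factor in both the planted weight and the relative distance (Theorem~\ref{thm:code}). It also identifies all of the sparse vectors, which is what yields general position.
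\item We deduce the optimal time exponent for approximating the minimum distance of a code within any polynomial factor, over the rationals and over each finite field (Corollary~\ref{cor:mdp}).
\end{enumerate}

Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:thresholds} derives the lower bounds from the reduction, and Section~\ref{sec:reduction} constructs the reduction. Section~\ref{sec:comparison} compares the known results, Section~\ref{sec:affine} treats affine subspaces, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
\label{subsec:notation}

Logarithms have base $2$, and $\|\bu\|_0$ is the number of nonzero entries of $\bu$. An assignment of a formula gives values only to the variables that occur in it. For an integer $M$ we put
\[
r=\lceil\log M\rceil,\qquad \Lambda=2^{\lceil\sqrt r\,\log^2 r\rceil}=M^{o(1)}.
\]
We always assume that $M$ exceeds a sufficiently large absolute constant. In particular, any of our quantities of order $2^{O(\sqrt r\log r)}$ is at most $\Lambda$.

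\section{Review of Related Work}
\label{sec:review}

A survey of RSR is given in~\cite{LM}. Outlier Pursuit~\cite{XCS} and spherized geodesic gradient descent (SGGD)~\cite{ML} tolerate adversarial outliers when the SNR is at least $d$ times a conditioning parameter of the inliers. Under general position assumptions, the algorithm of Hardt and Moitra~\cite{HM} and Tyler's M-estimator~\cite{Zhang,LZ} succeed when $\SNR>d/(D-d)$. RANSAC is due to Fischler and Bolles~\cite{FB}, and its use for RSR is analyzed in~\cite{AW,ML}.

Khachiyan~\cite{Kha} proved that it is NP-hard to find a hyperplane containing a $(1-\epsilon)d/(d+1)$ fraction of the data. Hardt and Moitra~\cite{HM} proved Small-Set-Expansion hardness at inlier fraction $(1-\epsilon)d/D$. For fixed $\epsilon$, both statements concern bounded SNR, and neither promises general position.

When $D=d+1$, RSR amounts to finding a sparse vector in the column space of the $N\times D$ data matrix. Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR} proved that the sparsest vector in a real subspace is hard to approximate within any constant. For the binary nearest codeword problem, a linear-size reduction gives some constant gap~\cite{BHIRW}. For codes of length $M$, Song, building on work of OpenAI, obtained the gap $M^{1-\epsilon}$; in Gao's refinement~\cite{Gao} the length is $M=n^{4/\epsilon^2+O(1/\epsilon)}$.

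The closest result is that of Hair and Sahai~\cite{HS}. They show that the minimum distance over every field is NP-hard to approximate within $M^{1-\epsilon}$. Under Assumption~\ref{ass:sh}, NP-hardness gives a running time of $\exp(M^{c})$ for some $c>0$ that depends on the size of the reduction. We obtain the best possible $c$ at every polynomial gap. To our knowledge, this was not known for any polynomial gap over any field.

Several of our tools come from earlier work. Signed weights on local views are the super-assignments of Dinur, Kindler, Raz and Safra~\cite{DKRS}. Lemma~\ref{lem:kt} is the expansion theorem of Kalev and Ta-Shma~\cite{KT}, which follows the method of~\cite{GUV}; we include a proof of the variant we need. Hair and Sahai combine these two tools on tables of points, lines and planes, and follow uniquely matched labels between tables. Section~\ref{subsec:wide} has the same architecture. Its arithmetization is standard~\cite{BFLS,PS,Alon}, and the removal of bad facets in Lemma~\ref{lem:glue} follows~\cite{RS,Vid}. The main new steps are to store all tables of one shape in a single sparse vector, and then to compress that vector to nearly optimal length without creating new sparse solutions.

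\section{Computational Thresholds at Every SNR}
\label{sec:thresholds}

Section~\ref{subsec:ransac} records the upper bound, Section~\ref{subsec:lower} states the lower bounds, and Section~\ref{subsec:data} constructs the hard datasets.

\subsection{The Cost of RANSAC}
\label{subsec:ransac}

The following is a nonasymptotic form of the estimate in~\cite{AW,ML}.

\begin{proposition}\label{prop:ransac}
Suppose that the inliers are in general position, $\SNR\geq2$ and $N\geq3d$. Then $L_*$ contains more data points than any other $d$-subspace, and a random $d$-subset spans $L_*$ with probability at least $e^{-2d/\SNR}$.
\end{proposition}
\begin{proof}
We have $\Nin\geq2d$. Any other $d$-subspace contains at most $\Nout+d-1<\Nin$ points. A random $d$-subset consists of inliers with probability at least
\[
\Big(\frac{\Nin-d}{N-d}\Big)^d=\Big(1+\frac{\Nout}{\Nin-d}\Big)^{-d}\geq e^{-2d/\SNR}.\qedhere
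\]
\end{proof}

\subsection{Matching Lower Bounds}
\label{subsec:lower}

\begin{theorem}[Optimality of RANSAC]\label{thm:main}
Let $\alpha+\beta<1$ and $0<\delta<1-\alpha-\beta$, and put $E=d^{\,1-\alpha-\beta-\delta}$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:sh}, no randomized algorithm solves $\RSR(\alpha,\beta)$ with probability at least $1/2$ in time $2^{O(E)}$.
\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no randomized polynomial-time algorithm solves $\RSR(\alpha,\beta)$ with probability $2^{-O(E)}$.
\end{enumerate}
\end{theorem}

For $\beta=0$, both parts match Proposition~\ref{prop:ransac}. Part (ii) covers every method that repeats a polynomial-time trial. Examples are RANSAC with a data-dependent sampling rule, RANSAC with local refinement, and gradient descent with random restarts. For $\beta>0$, the theorem says that an SNR lying a polynomial factor $g$ below the Hardt--Moitra threshold $d/(D-d)$ costs time at least $\exp(g^{1-o(1)})$.

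The theorem rests on the following unconditional statement, which is proved in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:code}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $M$ and a 3-CNF formula $\varphi$ with $1\le n\leq M/\Lambda^C$ clauses, it outputs in time $\poly(M)$ an integer matrix $\bA$ with $M$ columns and entries of absolute value at most $M$. Over every field:
\begin{enumerate}
\item[(a)] Each satisfying assignment $a$ has a nonzero vector $\bu_a\in\ker\bA$ with $\|\bu_a\|_0\leq n\Lambda^C$. One can compute $a$ from the support of $\bu_a$ in time $\poly(M)$.
\item[(b)] Every $\bu\in\ker\bA$ with $\|\bu\|_0\leq M/\Lambda^C$ is a linear combination of the vectors $\bu_a$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mdp}
Fix a finite field or $\mathbb Q$, and rationals $0<\alpha<1$ and $0<\delta<1-\alpha$. Under Assumption~\ref{ass:sh}, the minimum distance of a linear code of length $M$ cannot be approximated within $M^\alpha$ in time $2^{O(M^{1-\alpha-\delta})}$.
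\end{corollary}
\begin{proof}
Take $M=\lceil n^{1/(1-\alpha-\delta/2)}\rceil$. The gap between satisfiable and unsatisfiable formulas is at least $M/(n\Lambda^{2C})>M^\alpha$, and $M^{1-\alpha-\delta}=n^{1-\Omega(1)}$.
\end{proof}

This exponent is also optimal, since trying all supports of size at most $M^{1-\alpha}$ gives an $M^\alpha$-approximation in time $2^{O(M^{1-\alpha}\log M)}$.

\subsection{From Sparse Vectors to Datasets}
\label{subsec:data}

We use Rado's theorem~\cite{Rado}: finitely many subspaces $Y_i$, $i\in I$, contain linearly independent vectors $\bx_i\in Y_i$ if and only if $\dim\sum_{i\in I'}Y_i\geq|I'|$ for every $I'\subseteq I$.

\begin{proposition}\label{prop:data}
Let $\varphi$ and $M$ be as in Theorem~\ref{thm:code}. Let $D=d+\rho$ with $\rho\geq1$ and $\rho M\leq D$, and let $100N\leq e^\Lambda$. In randomized time $\poly(D,N)$, one can construct $N$ points of $\ints^D$ whose coordinates have $O(D\log(DN))$ bits, such that the following holds. If $\varphi$ has exactly one satisfying assignment $a$, then with probability at least $0.9$ the points are in complete general position for a $d$-subspace $L_*$, and
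\[
\Nout/N\leq n\Lambda^{2C+2}/M.
\]
Moreover, $a$ can be computed from $L_*$ in polynomial time.
\end{proposition}
\begin{proof}
Put $k=n\Lambda^C$ and $K=M/\Lambda^C$. Let the columns of $\bU\in\ints^{M\times d_0}$ be a basis of $\ker\bA$ over $\reals$. By Cramer's rule, we can take entries with $O(M\log M)$ bits. Write vectors of $\reals^D$ as $\bw=(\bw_1,\dots,\bw_\rho,\bw')$ with $\bw_i\in\reals^{d_0}$.

We define a list of subspaces of $\reals^D$, called blocks, each with given generators. For $j\leq M$, the $j$th block has $\rho$ generators, obtained by placing the $j$th row of $\bU$ in one of the first $\rho$ positions and zeros elsewhere. For each coordinate of $\bw'$, we add $M$ copies of the block generated by its unit vector.

For the analysis, let
\[
W=\{\bw:\ \bw'=0,\ \bU\bw_i\in\reals\bu_a\text{ for all }i\},\qquad L_*=W^\perp.
\]
Then $\dim L_*=d$. Any nonzero vector of $W$ reveals the support of $\bu_a$, and hence $a$. The blocks have two properties.
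\begin{enumerate}
\item[(1)] At most $k$ blocks are not contained in $L_*$, namely those indexed by the support of $\bu_a$. Each of them spans $\reals^D$ together with $L_*$, because no nonzero vector of $W$ is orthogonal to it.
\item[(2)] If a subspace $Y$ does not contain $L_*$, then more than $K$ blocks are not contained in $Y$. Indeed, take $\bw\in Y^\perp\setminus W$. Either $\bw'\neq0$, or $\|\bU\bw_i\|_0>K$ for some $i$ by Theorem~\ref{thm:code}(b).
\end{enumerate}

Let $p\in[\Lambda/K,2\Lambda/K]$ be a power of $1/2$. For each $i\leq N$, draw two independent batches of blocks, each containing every block independently with probability $p$. Let $Y_i$ be the sum of the blocks in the two batches. The point $\bx_i$ is a combination of their generators, with independent uniform coefficients from $\{1,\dots,R\}$. Here $R$ is the least power of two above $100D(N+1)^{D+1}$.

Call $i$ an inlier index if $Y_i\subseteq L_*$, and an outlier index otherwise. By (1), each $i$ is an outlier index with probability at most $2pk$. By Markov's inequality, except with probability $1/25$, the fraction of outlier indices is at most $50pk\leq n\Lambda^{2C+2}/M$.

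Write $Y_I=\sum_{i\in I}Y_i$. We claim that, except with probability $1/24$,
\begin{equation}\label{eq:hall}
\dim Y_I\geq|I|\quad\text{or}\quad Y_I\supseteq L_*\qquad\text{for every }I.
\end{equation}
Let $|I|=j$, and add the $2j$ batches one at a time. Call a step idle if the current sum does not contain $L_*$ and the new batch does not enlarge it. By (2), conditionally on the past, a step is idle with probability at most $(1-p)^K\leq1/(100N)$. If~\eqref{eq:hall} fails for $I$, then at least $j$ steps are idle. So the total failure probability is at most $\sum_{j\geq1}N^j4^j(100N)^{-j}=1/24$.

Assume~\eqref{eq:hall}, and let $I$ consist of at most $D$ indices, at most $d$ of which are inlier indices. We check Rado's condition for $I'\subseteq I$, where we may assume that $Y_{I'}\supseteq L_*$. If $I'$ has only inlier indices, then $|I'|\leq d\leq\dim Y_{I'}$. Otherwise $Y_{I'}=\reals^D$ by (1). Thus some maximal minor of $(\bx_i)_{i\in I}$ is a nonzero polynomial of degree at most $D$ in the random coefficients. Similarly, for each outlier index $i$, the nonvanishing of a nonzero linear form ensures $\bx_i\notin L_*$. There are at most $(N+1)^{D+1}$ of these polynomials. By the Schwartz--Zippel lemma, none vanishes, except with probability $1/100$. The three failure probabilities add up to less than $0.1$.
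\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may decrease $\delta$ to make it rational. Let $\varphi_0$ be a satisfiable formula with $n_0$ clauses. We first apply the isolation lemma of Valiant and Vazirani~\cite{VV}. It states that requiring a pairwise independent hash of random length to vanish leaves exactly one satisfying assignment with probability $\Omega(1/n_0)$. We use the hash given by a random binary Toeplitz matrix and a random offset. By fast polynomial multiplication, it has circuits of size $n_0\log^{O(1)}n_0$. Introducing one variable per gate gives a 3-CNF formula $\varphi$ with $n=n_0^{1+o(1)}$ clauses. With probability $\Omega(1/n_0)$ it has a unique satisfying assignment, which extends one of $\varphi_0$.

Put $\gamma=1-\alpha-\beta$, and apply Proposition~\ref{prop:data} with
\[
d=\lceil n^{1/(\gamma-\delta/2)}\rceil,\qquad \rho=\lfloor d^\beta\rfloor,\qquad M=\lfloor d/\rho\rfloor,\qquad N=d^\eta.
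\]
For large $n$ its hypotheses hold, the coordinates have at most $d^2$ bits, and the outlier fraction is at most $d^{-\alpha-\delta/2+o(1)}\leq1/(1+d^\alpha)$. So with probability $\Omega(1/n_0)$ we obtain an instance of $\RSR(\alpha,\beta)$ whose solution gives a satisfying assignment of $\varphi_0$. Also, $E\leq n_0^{1-\delta'}$ for some fixed $\delta'>0$. We stop the RSR algorithm at its time bound and check the resulting assignment. Formulas of bounded size are solved directly.

An algorithm as in (i), repeated $O(n_0)$ times with fresh reductions, therefore contradicts Assumption~\ref{ass:sh}. An algorithm as in (ii) finds a satisfying assignment in polynomial time with probability at least $2^{-n_0^{1-\delta'/2}}$. Drucker~\cite{Drucker} proved that if, for some $\epsilon>0$, a randomized polynomial-time algorithm satisfies every satisfiable 3-CNF formula of description length $L$ with probability at least $2^{-L^{1-\epsilon}}$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Since $L\geq n_0$, this proves (ii).
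\end{proof}

\section{A Nearly Linear Reduction to Sparse Vectors}
\label{sec:reduction}

This section proves Theorem~\ref{thm:code}. Section~\ref{subsec:lossless} gives linear maps that are almost injective on small sets. Section~\ref{subsec:glue} shows that consistent sparse local data come from one sparse global object. We use this twice. Section~\ref{subsec:wide} encodes the formula by a few sparse vectors of enormous length, and Section~\ref{subsec:narrow} shortens them. Section~\ref{subsec:complete} chooses the parameters.

Let $h=2^{\lceil\sqrt r\rceil}$, let $q$ be a prime in $[hr^3,2hr^3]$, and let $\F=\F_q$. Thus $q=2^{O(\sqrt r)}$. Vector spaces over $\F$ serve only to index coordinates. The entries of our vectors lie in a separate, arbitrary field.

A \emph{measure} on a finite set $G$ is a function $\mu$ from $G$ to that field; no positivity is assumed. Its \emph{atoms} are the points where it is nonzero. Its \emph{image} under a map $\psi$ is given by $(\psi_*\mu)(y)=\sum_{\psi(g)=y}\mu(g)$. Taking an image never increases the number of atoms.

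\subsection{Lossless Lists of Maps}
\label{subsec:lossless}

A map \emph{isolates} $g$ in a set $S$ if no other element of $S$ has the same image.

\begin{definition}
A list of $B$ maps $\pi_z$, $z\in Z$, on $G$ is $(K,\epsilon)$-lossless if, for every $S\subseteq G$ with $|S|\leq K$, the map $\pi_z$ isolates $g$ in $S$ for all but at most $\epsilon|S|B$ pairs $(g,z)\in S\times Z$.
\end{definition}

For $\epsilon<1$, the definition has the following consequences.
\begin{enumerate}
\item[(F1)] A nonzero measure with at most $K$ atoms has a nonzero image under some $\pi_z$.
\item[(F2)] If $K\geq2$, two distinct points have the same image for at most $\epsilon B$ indices $z$.
\item[(F3)] The property survives restriction to a subset of $G$. It also survives adding a coordinate that every map copies to its output.
\item[(F4)] The compositions of $j$ successive $(K,\epsilon)$-lossless lists form a $(K,j\epsilon)$-lossless list. The maps in each list may depend on the earlier indices.
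\end{enumerate}
For (F3), split $S$ by the added coordinate. For (F4), note that the elements isolated so far have distinct images, so each stage spoils at most $\epsilon|S|$ of them on average.

\begin{lemma}[after~\cite{KT}]\label{lem:kt}
Let $Z\subseteq\F$ have size $B$. Let $\Delta\geq m\geq1$, $b\geq2$ and $L\geq1$ be integers with $2\Delta mb\leq B/r$. On $L$-tuples of polynomials of degree less than $\Delta$, the maps
\[
\pi_z(f)=f\bmod(x-z)^m,\qquad z\in Z,
\]
are $(b^m/q,\,1/r)$-lossless.
\end{lemma}
\begin{proof}
Regard an $L$-tuple as one polynomial over $\F_{q^L}$. Let $0<|S|\leq b^m/q$. For a polynomial $Q(Y_0,\dots,Y_{m-1})$ over $\F_{q^L}$, write $Q[f]=Q(f,f',\dots,f^{(m-1)})$. If $Q$ has total degree less than $mb$, then $\deg Q[f]<\Delta mb<q$. So requiring $Q[f]=0$ for all $f\in S$ imposes fewer than $b^m$ linear conditions. There are $b^m$ monomials with individual degrees less than $b$, and hence there is a nonzero solution. Choose a nonzero solution $Q$ of least total degree, and let $Y_j$ be the last variable occurring in it. Since $\deg Q<q$, the derivative $\partial_jQ$ is nonzero. By minimality, $(\partial_jQ)[f]\neq0$ for some $f\in S$.

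We claim that $\pi_z$ isolates $f$ whenever $(\partial_jQ)[f](z)\neq0$. Otherwise, for some $g\in S\setminus\{f\}$, the difference $g-f$ vanishes at $z$ to an exact order $e$ with $m\leq e<q$. For $i\leq j$, its $i$th derivative vanishes to order exactly $e-i\geq1$. Expand $Q[g]-Q[f]$ in these derivatives. The term $(\partial_jQ)[f]\,(g-f)^{(j)}$ has order exactly $e-j$, and all other terms have larger order. This contradicts $Q[g]=Q[f]=0$.

Thus $f$ is isolated for all but at most $\Delta mb\leq B/(2r)$ values of $z$. Removing $f$ and repeating gives $\sum_z(|S|-|\pi_z(S)|)\leq|S|B/(2r)$. The number of elements that $\pi_z$ fails to isolate is at most $2(|S|-|\pi_z(S)|)$.
\end{proof}

We use the following two special cases. In both, each map is the identity on the first block of coordinates, which holds the coefficients of low degree.
\begin{description}
\item[Coarse list.] For every $L\geq1$, there are $r^4$ linear maps $\F^{10rL}\to\F^{2rL}$ that are $(M,1/r)$-lossless. Take $\Delta=10r$, $m=2r$ and $b=2$.
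\item[Fine list.] For $1\leq m\leq\sqrt r$ and $m\leq\ell\leq2r^2$, there are $q-1$ linear maps $\F^\ell\to\F^m$ that are $(q^m/\Lambda,1/r)$-lossless. Take $L=1$, $\Delta=\ell$ and $b=\lfloor q/r^4\rfloor$, and use $q(2r^4)^{\sqrt r}\leq\Lambda$.
\end{description}
Coarse lists are short. Fine lists work for sets nearly as large as their range.

\subsection{Gluing Sparse Measures}
\label{subsec:glue}

Let $|Z|=B$ and $s\geq3$. A \emph{cell} is a word $c\in(Z\cup\{*\})^s$, and its \emph{directions} are the positions of its stars. Replacing the star in position $i$ by $z\in Z$ gives the \emph{facet} $(i,z)$ of $c$. Two facets in different directions share a facet, which we call their \emph{ridge}. Three facets in different directions meet in a \emph{corner}, which has three fewer stars than $c$.

\begin{definition}
A cube consists of a finite set $G_c$ for each cell, and restriction maps from each cell to its facets, with the following two properties. Restrictions in different directions commute. Furthermore, suppose that in each of three directions of a cell $c$ we are given points on more than $B/2$ facets, one point per facet, and that any two in different directions agree on their ridge. Then a single point of $G_c$ restricts to all of them.

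The cube is $(K,\epsilon)$-lossless if, for every cell and each of its directions, the list of $B$ restriction maps is $(K,\epsilon)$-lossless.
\end{definition}

We call the second property the \emph{extension property}. A \emph{consistent family} assigns a measure $\mu_c$ on $G_c$ to every cell with at most two stars, so that the image of $\mu_c$ on each facet is the measure of that facet.

\begin{lemma}[Gluing]\label{lem:glue}
Let $K\geq1$ and $\epsilon=1/2000$. In a $(2^sK,\epsilon)$-lossless cube, every consistent family with at most $K$ atoms per cell consists of the images of one measure on $G_{(*,\dots,*)}$ with at most $2^{s-2}K$ atoms.
\end{lemma}
\begin{proof}
We extend the family to cells with $j=3,\dots,s$ stars, keeping consistency and using at most $2^{j-2}K$ atoms. Fix a cell $c$ with $j$ stars, and put $K'=2^{j-3}K$. Choose three of its directions, named $1,2,3$.

\medskip\noindent\emph{Claim.} Suppose that the $3B$ facets in these directions carry measures that agree on all ridges, are not all zero, and have at most $3K'$ atoms each. Then there are $g\in G_c$ and a scalar $w\neq0$ such that more than $5B/2$ of the measures take the value $w$ at the restriction of $g$.

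\medskip
The claim completes the induction as follows. Subtract from all $3B$ measures the images of the point mass $w$ at $g$. This preserves agreement. More than $5B/2$ measures lose an atom, and each of the others gains at most one. The total number of atoms, initially at most $3BK'$, therefore drops by more than $2B$. After at most $3K'/2$ repetitions all measures vanish, and none ever has more than $5K'/2$ atoms. Let $\mu_c$ be the sum of the subtracted point masses. It has the right images in directions $1,2,3$. On a facet in any other direction, the image of $\mu_c$ and the given measure have the same restrictions in direction $1$. They are equal by (F1).

We now prove the claim. Let $T$ be the total number of atoms in the $3B$ facets.

\medskip\noindent\emph{Step 1: triangles.} A \emph{flag} is an atom of a facet together with a corner of that facet. There are $TB^2$ flags. Call a flag isolated if restriction to the corner isolates the atom among the atoms of its facet. By (F4), at most $2\epsilon TB^2$ flags are not isolated.

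Group the flags by their corner and the restriction of their atom to that corner. If a group contains an isolated flag, then the common measure on the corner is nonzero at this point, so all three facets contribute to the group. If each contributes exactly one atom, call these three atoms a \emph{triangle}. Otherwise, the group has at most two isolated flags and at least two others. Hence the set $\cT$ of triangles satisfies
\begin{equation}\label{eq:triangles}
3|\cT|\geq(1-4\epsilon)TB^2.
\end{equation}

Call two atoms \emph{partners} if they belong to a common triangle. Partners have equal values, namely the value of the corner measure. They also agree on their ridge. Indeed, the first atom is isolated on the ridge, so some atom of the second facet agrees with it there. That atom agrees with it at the corner too, and so it is the partner. Since the partner is itself isolated on the ridge, an atom has at most one partner in each facet.

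It follows that there are at most $TB$ pairs of partners, and that each such pair $e$ lies in $t_e\leq B$ triangles. Since $\sum_et_e=3|\cT|$, inequality~\eqref{eq:triangles} gives $\sum_e(B-t_e)\leq4\epsilon TB^2$.

\medskip\noindent\emph{Step 2: one atom per facet.} For $\tau\in\cT$, let $R_{i,z}\tau$ be the triangle that has an atom in facet $(i,z)$ and shares its other two atoms with $\tau$, if there is one. It is unique when it exists. For fixed $i$ and uniformly random $\tau$ and $z$, it is undefined with probability at most
\[
\frac{\sum_et_e(B-t_e)}{|\cT|B}\leq\frac{12\epsilon}{1-4\epsilon}\leq13\epsilon.
\]
Each triangle equals $R_{i,z}\tau$ for at most $B$ pairs $(\tau,z)$, and so with probability at most $1/|\cT|$. Therefore, the probability that the first move is defined and a second independent move is not is also at most $13\epsilon$.

Let $g_{i,z}$ be the atom of $R_{i,z}\tau$ in facet $(i,z)$. Suppose that $i\neq i'$ and that $R_{i,z}\tau$, $R_{i',z'}\tau$ and $R_{i',z'}R_{i,z}\tau$ are all defined. The last two have the same atom in facet $(i',z')$, namely the partner of the atom of $\tau$ in the third direction. So $g_{i,z}$ and $g_{i',z'}$ are partners.

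Say that a pair of facets in different directions \emph{fails} unless its two atoms are defined and are partners. A random pair fails with probability at most $39\epsilon$. We fix $\tau$ for which at most $117\epsilon B^2$ of the $3B^2$ pairs fail.

\medskip\noindent\emph{Step 3: exact agreement.} Call a facet bad if it belongs to at least $B/4$ failing pairs, and good otherwise. There are at most $936\epsilon B<B/2$ bad facets. Take two good facets in different directions. Their atoms have a common partner in more than $B/2$ facets of the third direction. So these atoms have equal values, and their restrictions to the ridge agree on more than $B/2$ corners. By (F2), they agree on the ridge. The extension property, applied to the good facets, gives $g$.
\end{proof}

\subsection{A Wide System for Satisfiability}
\label{subsec:wide}

Fix an integer $m_*$ with $q^{m_*}\leq M$, to be chosen later. Note that $m_*\leq\sqrt r$.

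\begin{definition}
A system has unknown measures $\mu_j$ on spaces $\F^{\ell_j}$, and equations of the form
\[
\sum_i\pm(\psi_i)_*\mu_{j_i}=0,
\]
where the $\psi_i$ are affine maps into a common target space. An unknown with $\ell_j\leq m_*$ may also be required to vanish outside an explicitly listed set.

The width of the system is the largest dimension of a domain or target. Its size is the number of unknowns plus the total number of terms. A solution is $K$-sparse if each $\mu_j$ has at most $K$ atoms. The system $(k,K)$-represents $\varphi$ if every satisfying assignment $a$ has a nonzero $k$-sparse solution $\sigma_a$, and every $K$-sparse solution is a linear combination of the $\sigma_a$.
\end{definition}

Let $s$ be the least integer with $s\geq3$ and $h^s\geq3n$. Since $3n\leq M$, we have
\begin{equation}\label{eq:s}
s\leq\sqrt r+3,\qquad q^s\leq(2r^3)^s\cdot3nh^3\leq n\Lambda.
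\end{equation}

\begin{lemma}\label{lem:wide}
Suppose that $m_*\geq s+6$ and $1\leq K\leq q^{m_*}/\Lambda^2$. In time $\poly(M)$, one can construct a system of size $\Lambda^{O(1)}$ and width $2^{O(\sqrt r\log r)}$ that $(q^s,K)$-represents $\varphi$. The assignment $a$ can be read from the support, in $\sigma_a$, of one unknown on $\F^{m_*}$.
\end{lemma}
\begin{proof}
\emph{Step 1: constraints on a grid.} Let $H=\{0,\dots,h-1\}\subseteq\F$. Repeat literals so that every clause has three, and place the $3n$ occurrences at distinct points of $H^s$. Let $\kappa$ be a permutation of $H^s$ that cycles the occurrences of each variable, and let $\tau$ cycle those of each clause. Both fix the unused points. Let $f_0(x)$ be the Boolean value that falsifies the literal at $x$, with $f_0(x)=1$ at unused points. Satisfying assignments correspond bijectively to the functions $f:H^s\to\F$ with
\[
f^2=f,\qquad f\circ\kappa=f,\qquad g\cdot(g\circ\tau)\cdot(g\circ\tau^2)=0,\quad\text{where }g=1-(f-f_0)^2.
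\]

Identify $H^s$ with bit strings of length $s\log h=O(r)$. By the Bene\v s construction~\cite{Benes}, any permutation of these strings is an efficiently computable product of $O(r)$ layers, each of which exchanges some of the pairs that differ in one fixed bit. Composing a function $f_1$ with a layer gives $f_1+b\cdot(f_2-f_1)$. Here $b$ is a known Boolean function, and $f_2$ is $f_1$ with that bit flipped.

Naming all intermediate functions, we obtain $O(r)$ functions, each determined by $f$, and $O(r)$ constraints of three kinds:
\begin{itemize}
\item a function equals a known function;
\item a function is obtained from another by permuting $H$ in one coordinate;
\item a polynomial $P$ of degree at most two in at most four of the functions vanishes on $H^s$.
\end{itemize}

\medskip\noindent\emph{Step 2: polynomial identities.} Let $V$ be the space of univariate polynomials of degree less than $2h$. Write $V=V'\oplus V''$, where $V'$ consists of those of degree less than $h$, and $V''$ of those that vanish on $H$. Extend each function to its unique interpolant in $V'^{\otimes s}$. A polynomial in $V^{\otimes s}$ vanishes on $H^s$ if and only if it equals $w_1+\dots+w_s$ with
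\[
w_i\in V'^{\otimes(i-1)}\otimes V''\otimes V^{\otimes(s-i)},
\]
and the summands are then unique. Introduce these summands for every constraint of the third kind.

List all interpolants and summands as an element $\Phi$ of $G=V^{\otimes s}\otimes\F^t$, where $t=O(rs)$. Satisfying assignments now correspond bijectively to the $\Phi\in G$ that obey the following conditions.
\begin{description}
\item[Line conditions.] For each $i$, the element $\Phi$ lies in $\cW_i\otimes V^{\otimes(s-1)}$, for a known subspace $\cW_i\subseteq V\otimes\F^t$ whose factor $V$ refers to the variable $x_i$. These conditions express the memberships in $V'$ and $V''$ and the constraints of the second kind.
\item[Point conditions.] There are $O(r)$ polynomial identities. Each says that a component equals a known polynomial, or that $P=w_1+\dots+w_s$. At $v\in\F^s$, such an identity reads $\theta(\Phi(v))\in\Omega_v$, for a linear map $\theta:\F^t\to\F^5$ and a known set $\Omega_v\subseteq\F^5$.
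\end{description}
A violated condition is witnessed by a nonzero polynomial of total degree less than $4hs\leq q/2$. So a violated point condition fails at half or more of the points of $\F^s$. Likewise, if the $i$th line condition is violated, then the restriction of $\Phi$ lies outside $\cW_i$ on half or more of the lines in direction $i$.

\medskip\noindent\emph{Step 3: a cube of polynomials.} Let $Z=\F$. Restriction to the facet $(i,z)$ replaces the $i$th factor $V$ by its first $2r$ Taylor coefficients at $z$. Starting from $G$, this defines a space for every cell. The space depends only on the set $I$ of directions of the cell, and we denote it by $G_I$. By Lemma~\ref{lem:kt} with $\Delta=2h$, $m=2r$ and $b=2$, all lists of restrictions are $(2^sM,1/r)$-lossless.

To check the extension property, write the space of a cell as $V\otimes V\otimes G'$, displaying the first two of the three directions. For $i=1,2$, let $J_i:V\to P_i$ collect the Taylor coefficients at the given facets in direction $i$. It is injective, as there are more than $q/2\geq2h$ of them. The values on the ridges between these two directions form an element of
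\[
(P_1\otimes J_2V\otimes G')\cap(J_1V\otimes P_2\otimes G')=J_1V\otimes J_2V\otimes G'.
\]
Its preimage restricts to the given points in the first two directions. On a given facet in the third direction, it restricts to a point with the same image under $J_1$ as the given one, and hence to the given one.

\medskip\noindent\emph{Step 4: the system.} For each $I$ with $|I|\leq2$, we take a \emph{single} unknown $\mu_I$ on $\F^{s-|I|}\times G_I$. The first factor names a cell $c$ with directions $I$, and we write $\mu_c$ for the corresponding slice. For $i\in I$, impose
\begin{equation}\label{eq:consistent}
\mu_{I\setminus\{i\}}=\sum_{z\in\F}(\psi_{I,i,z})_*\mu_I,
\end{equation}
where $\psi_{I,i,z}$ inserts $z$ in position $i$ of the name and restricts the second factor to the facet $(i,z)$. This map is affine. Equations~\eqref{eq:consistent} say exactly that the slices form a consistent family.

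For each $i$, let $\Pi_i$ be a linear projection of $G_{\{i\}}$ onto $\cW_i\otimes(\F^{2r})^{\otimes(s-1)}$, and impose $\mu_{\{i\}}=(\mathrm{id}\times\Pi_i)_*\mu_{\{i\}}$. This says that the slices of $\mu_{\{i\}}$ have no atoms outside that subspace.

For the point conditions, put $m'=m_*-s-5\geq1$. We have $\dim G_I\leq(2h)^2(2r)^st=2^{O(\sqrt r\log r)}$. After padding with zeros, a coarse list at least halves any dimension above $r^2$. Compose $O(\sqrt r\log r)$ coarse lists and one fine list. This gives $\Lambda^{O(1)}$ linear maps $\zeta:G_\emptyset\to\F^{m'}$. By (F1), a nonzero measure with at most $q^{m'}/\Lambda$ atoms has a nonzero image under one of them.

For each point condition $\theta$ and each $\zeta$, add an unknown $\nu_{\theta,\zeta}$ on $\F^s\times\F^5\times\F^{m'}=\F^{m_*}$. Require it to be the image of $\mu_\emptyset$ under the linear map
\[
(v,y)\mapsto(v,\theta(y_0),\zeta(y)),
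\]
where $y_0\in\F^t$ is the constant Taylor coefficient. Require it also to vanish at $(v,u,\cdot)$ whenever $u\notin\Omega_v$. The size and width are as stated.

\medskip\noindent\emph{Step 5: the sparse solutions.} Given a satisfying assignment $a$, let every slice be the point mass $1$ at the restriction of the corresponding $\Phi$. This defines a nonzero $q^s$-sparse solution $\sigma_a$. For the identity arising from $f^2=f$, we let $f$ be the first coordinate of $\theta$. Then $\nu_{\theta,\zeta}$ has exactly one atom for each $v$, and that atom displays $f(v)$. This reveals $a$.

Conversely, take a $K$-sparse solution. By Lemma~\ref{lem:glue}, its slices are the images of a measure $\mu$ on $G$ whose support $S$ has size at most $2^sK$. By (F4), all but a fraction $s/r\leq1/4$ of the pairs $(\Phi,v)\in S\times\F^s$ are isolated, and these pairs give distinct atoms of $\mu_\emptyset$. Hence
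\[
|S|\leq2K/q^s\leq q^{m'}/\Lambda.
\]
Each slice $\mu_v$ has at most $|S|$ atoms. For $u\notin\Omega_v$, the part of $\mu_v$ on which $\theta(y_0)=u$ has zero image under every $\zeta$, so it is zero. Thus no slice has an atom that fails a point condition or a line condition.

Suppose that the set $S'\subseteq S$ of elements violating some fixed condition is nonempty. Consider the pairs $(\Phi,c)$ with $\Phi\in S'$ and $c$ a point or line of the relevant kind. For at least half of them the restriction of $\Phi$ fails the condition at $c$. By (F4), for at least three quarters of them $\Phi$ is isolated in $S'$. Take a pair with both properties. No element of $S\setminus S'$ has the same restriction, since those elements obey the condition. So $\mu_c$ has an atom that fails the condition, which is a contradiction. Every element of $S$ therefore corresponds to a satisfying assignment, and the solution is a linear combination of the $\sigma_a$.
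\end{proof}

The size of this system is $\Lambda^{O(1)}$, however large $n$ is. It is important here that the cells share a few unknowns. The next section spends about $K$ coordinates on each unknown, so one unknown per cell would lose a factor of $n$.

\subsection{Narrowing a System}
\label{subsec:narrow}

\begin{lemma}\label{lem:narrow}
Let $\ell=m+4\lambda$ with $m\geq m_*$ and $\lambda\geq1$. Let $\pi_1,\dots,\pi_B:\F^\ell\to\F^m$, with $B<q$, be $(K_*,1/r)$-lossless linear maps that are the identity on the first $m$ coordinates. Suppose that a system of size $J$ and width at most $\ell$ $(k,K)$-represents $\varphi$, where $1\leq k\leq K/4$ and $4JK\leq K_*$.

Then one can construct, in time polynomial in the input and $q$, a system of size $O(JB^5)$ and width at most $m+2\lambda$ that $(k,K/4)$-represents $\varphi$. Unknowns of dimension at most $m$ are retained, with the same values in each $\sigma_a$.
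\end{lemma}
\begin{proof}
\emph{Step 1: shortening the equations.} Call an unknown large if its dimension exceeds $m$. Large unknowns have no support requirements. Pad the target of every equation to dimension $\ell$. Pad every large unknown $\mu$ to dimension $\ell$, and add the equation $\mu=\Pi_*\mu$, where $\Pi$ sets the new coordinates, if any, to zero. This does not change the solutions.

Next, replace each equation by its $B$ images under the maps $\pi_z$. On $K$-sparse measures, the left side of an equation has at most $2JK$ atoms. So the $K$-sparse solutions are unchanged, by (F1). The system now has size $O(JB)$, and all targets are $\F^m$.

\medskip\noindent\emph{Step 2: a cube for each term.} Consider a term $\psi_*\mu$ with $\mu$ large. Factor $\psi=\chi\circ\pi_0$, where $\pi_0:\F^\ell\to\F^m$ is linear and surjective and $\chi$ is affine.

There is an $m$-dimensional subspace $\Gamma$ that meets the kernels of $\pi_0,\dots,\pi_B$ trivially. Indeed, each successive basis vector has to avoid at most $q$ proper subspaces. These can be handled in turn: if $v$ avoids the earlier ones but lies in the next, and $w$ is outside the next, then $w+\xi v$ avoids all of them for some $\xi\in\F$.

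Choose new linear coordinates $(x,y_1,\dots,y_4)\in\F^m\times(\F^\lambda)^4$ in which $\Gamma=\{y_1=\dots=y_4=0\}$. In these coordinates,
\begin{equation}\label{eq:split}
\pi_z=T_z\Big(x+\sum_{i=1}^4\gamma_{i,z}(y_i)\Big),\qquad0\leq z\leq B,
\end{equation}
with $T_z$ invertible and $\gamma_{i,z}$ linear.

In the \emph{original} coordinates, define $\delta_z:\F^\lambda\to\F^m$ by $\pi_z(x,y,0,0,0)=x+\delta_z(y)$, for $1\leq z\leq B$. Extend each of the four lists $\gamma_{i,0},\dots,\gamma_{i,B}$ by $8000$ copies of every $\delta_z$. Let $Z=\{0,\dots,8001B\}$ index the extended lists.

For $c\in(Z\cup\{*\})^4$, let $G_c$ have coordinates $x\in\F^m$ and $y_i\in\F^\lambda$ for the directions $i$ of $c$. Restriction to the facet $(i,z)$ adds $\gamma_{i,z}(y_i)$ to $x$ and discards $y_i$. These maps commute. By (F3), the appended maps alone give $(K_*,1/r)$-lossless lists. The first $B+1$ maps make up at most a $1/4000$ fraction, so the full lists are $(K_*,1/2000)$-lossless.

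We check the extension property. Each coordinate $y_i$ of the cell appears in the given points of at least two directions, and on the ridges between them. So it has the same value wherever it appears. Let $x_{i,z}$ be the first coordinate of the given point on facet $(i,z)$. Agreement on a ridge says that
\[
x_{i,z}-\gamma_{i,z}(y_i)=x_{i',z'}-\gamma_{i',z'}(y_{i'}).
\]
Hence all these differences have a common value $x$. Together with the $y_i$, it is the required point.

\medskip\noindent\emph{Step 3: the new system.} Replace each large unknown $\mu$ by unknowns $\nu_1,\dots,\nu_B$ on $\F^m$. For each term $\psi_*\mu$, introduce separate unknowns $\mu_c$ for the cells of its cube with at most two stars, and require them to form a consistent family. Add the equations
\[
(T_z)_*\mu_{(z,z,z,z)}=\nu_z,\qquad1\leq z\leq B,
\]
and replace the term by $(\chi\circ T_0)_*\mu_{(0,0,0,0)}$. Each cube contributes $O(B^4)$ to the size, and all dimensions are at most $m+2\lambda$.

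An old solution gives a new one: let $\nu_z=(\pi_z)_*\mu$, and let $\mu_c$ be the image of $\mu$ on the cell $c$. The equations hold by~\eqref{eq:split}. This map is linear and preserves $k$-sparsity. By (F1), it sends nonzero $k$-sparse solutions to nonzero solutions.

Conversely, take a $K/4$-sparse solution of the new system. By Lemma~\ref{lem:glue} with $s=4$, the family in each cube comes from a measure on $\F^\ell$ with at most $K$ atoms. All measures obtained in this way for one large unknown have the same images $\nu_z$ under the maps $\pi_z$, so they coincide by (F1). Assign this common measure to the unknown. By~\eqref{eq:split}, every replaced term has the same value as its replacement. So the given solution is the image of a $K$-sparse old solution, which is a linear combination of the $\sigma_a$.
\end{proof}

\subsection{Complete Guarantee for the Reduction}
\label{subsec:complete}

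\begin{proof}[Proof of Theorem~\ref{thm:code}]
Start with the system of Lemma~\ref{lem:wide}, and apply Lemma~\ref{lem:narrow} in two stages.

While the width $\ell$ exceeds $r^2$, use the coarse list with $L=\lceil\ell/(10r)\rceil$ and $m=\lambda=2rL$. The new width is at most $6rL\leq0.7\ell$. There are $O(\sqrt r\log r)$ such steps, and each multiplies the size by $r^{O(1)}$.

Then, while $\ell>m_*+4$, use the fine list with $m=m_*$ and $\lambda=\lceil(\ell-m_*)/4\rceil$. The excess $\ell-m_*$ becomes at most $2\lambda\leq0.8(\ell-m_*)$. There are $O(\log r)$ such steps, and each multiplies the size by $q^{O(1)}$.

Consequently, every system in this sequence has size at most $\Lambda^{C_0}$, for an absolute integer constant $C_0$ that does not depend on $m_*$. Over all steps, the parameter $K$ decreases by a factor $4^{O(\sqrt r\log r)}\leq\Lambda$.

Now let $C=2C_0+5$, let $m_*$ be the largest integer with $q^{m_*+4}\Lambda^{C_0}\leq M$, and start with
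\[
K=q^{m_*}/\Lambda^{C_0+2}\geq M/\Lambda^{2C_0+3}.
\]
By~\eqref{eq:s} and $n\leq M/\Lambda^C$, we have $k=q^s\leq K/\Lambda$. This gives $m_*\geq s+6$, so Lemma~\ref{lem:wide} applies. It also gives the condition on $k$ at every use of Lemma~\ref{lem:narrow}. The remaining condition holds for both kinds of list, because $4\Lambda^{C_0}K\leq q^{m_*}/\Lambda\leq M$.

The final system $(q^s,K/\Lambda)$-represents $\varphi$ and has width at most $m_*+4$. The values of its unknown measures are at most $\Lambda^{C_0}q^{m_*+4}\leq M$ scalars. We add scalars that are required to be zero until there are exactly $M$. All equations and support requirements are homogeneous linear equations in these scalars, with integer coefficients of absolute value at most $\Lambda^{C_0}\leq M$. Let $\bA$ be their matrix. It is computed in time $\poly(M)$ and does not depend on the field of values.

The solution $\sigma_a$ gives a vector $\bu_a$ with at most $\Lambda^{C_0}q^s\leq n\Lambda^C$ nonzero entries. The unknown that reveals $a$ has been retained throughout, which proves (a). A vector of $\ker\bA$ with at most $M/\Lambda^C\leq K/\Lambda$ nonzero entries is a $K/\Lambda$-sparse solution, which proves (b).
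\end{proof}

\section{Comparison of Theoretical Results}
\label{sec:comparison}

Table~\ref{tab:comparison} compares the results for $D=d+1$ and for the sparsest vector problem. The earlier lower bounds locate regimes in which polynomial time fails. Theorem~\ref{thm:main} and Corollary~\ref{cor:mdp} give the exponent of the running time throughout the polynomial range.

\begin{table}[!ht]
\footnotesize
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{Result} & \textbf{Regime} & \textbf{Conclusion}\\ \hline\hline
SGGD~\cite{ML} & $\SNR>\sqrt3\,d\kappa_d$ & Exact recovery\\ \hline
RandomizedFind~\cite{HM} & $\SNR>d$, complete general position & Polynomial time\\ \hline
RANSAC~\cite{AW,ML} & $\SNR\geq d^\alpha$, general position inliers & Time $\exp(O(d^{1-\alpha}))$\\ \hline
Khachiyan~\cite{Kha} & Bounded SNR, arbitrary inliers & NP-hard\\ \hline
Theorem~\ref{thm:main} & $\SNR\geq d^\alpha$, complete general position & No time $\exp(d^{1-\alpha-\delta})$\\ \hline\hline
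Bhattiprolu et al.~\cite{BGLR} & Sparsest vector, any constant factor & NP-hard (randomized)\\ \hline
Hair and Sahai~\cite{HS} & Sparsest vector, factor $M^\alpha$ & NP-hard\\ \hline
Corollary~\ref{cor:mdp} & Sparsest vector, factor $M^\alpha$ & No time $\exp(M^{1-\alpha-\delta})$\\ \hline
\end{tabular}
\caption{Upper and lower bounds for $0<\alpha<1$. Here $\kappa_d$ is the spherical condition number of the inliers. The lower bounds on time use Assumption~\ref{ass:sh}.}
\label{tab:comparison}
\end{table}

\section{Generalization to Affine Subspaces}
\label{sec:affine}

Maunu and Lerman also give an affine variant of RANSAC, and its exponent is optimal as well. Take an instance of $\RSR(\alpha,0)$, and let $l(\bx)=\sum_iT^ix_i$ with $T=2^{d^2+2}$. This functional is nonzero at every data point. The points $\bx/l(\bx)$ have rational coordinates of polynomial length and lie in the affine space $\{l=1\}\cong\reals^d$. They are affinely dependent exactly when the original points are linearly dependent. The inliers lie on an affine subspace of dimension $d-1$, whose linear span is $L_*$, and the SNR is unchanged. So both parts of Theorem~\ref{thm:main}, with $\beta=0$, hold for the recovery of affine hyperplanes.

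\section{Conclusion}
\label{sec:conclusion}

Under the stated assumptions, RSR with polynomially many points, general position inliers and $\SNR=d^\alpha$ has complexity $\exp(d^{1-\alpha+o(1)})$. At the level of exponents, this answers the question of Maunu and Lerman about RANSAC and hardness. The cost rises steadily as the SNR falls below $d$, and RANSAC follows the optimal curve.

Three questions lie outside our results. First, the factor $\Lambda^{O(1)}$ hides the behavior at $\SNR=d^{1-o(1)}$. The estimate $e^{d/\SNR}$ is polynomial only for $\SNR=\Omega(d/\log d)$, and we do not know whether another algorithm runs in polynomial time at $\SNR=d/\log^2d$. Second, our datasets have $\log N=d^{o(1)}$, so the lower bounds do not address exponentially large samples in general position. Third, general position is a qualitative condition, and our inliers may be badly conditioned. It would be interesting to find the corresponding curve under a quantitative measure of permeance, such as a bounded spherical condition number.

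\end{document}
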